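\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hypo}{\mathcal{H}}
\newcommand{\ctdata}{\mathcal{D}_c}
\newcommand{\ptdata}{\mathcal{D}_p}
\newcommand{\err}{\operatorname{err}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\core}{\operatorname{core}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\ta}{\tilde a}

\title{On the Cost of Black-Box Targeted Poisoning\\ of Linear Classifiers That Fit Their Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The robustness $r$ of a dataset to targeted label flipping is the least number of flips after which \emph{some} linear classifier fits the data and gives a test point the attacker's label. An attacker who does not know the training procedure needs more: \emph{every} classifier that the victim might return must give that label. We determine the worst-case extra cost. For $m\ge(d+1)(k+1)$ training points in general position in $\R^d$, any labels and any test point, $r+d(k+1)$ flips produce a separable dataset on which every linear classifier with at most $k$ training errors gives the attacker's label. This bound is attained for all $r$, $d$ and $k$. Given any classifier with the desired prediction, a randomized polynomial-time algorithm constructs such an attack with $2dk+O(d\sqrt{\log m})$ flips beyond that classifier's errors, provided $m$ is at least this overhead.

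If the victim nearly minimizes the training error and the labels follow a linear rule up to bounded random noise, the cost falls to about half the excess of $r$ over the minimum training error, plus a term polynomial in $d$, $k$ and $\log m$. The factor one half is optimal even for an attacker who can replace training points. For i.i.d.\ data and almost every test point, both conclusions extend asymptotically to every pointwise measurable class of finite VC dimension, the second when the class attains the Bayes error.
\end{abstract}

\section{Introduction}

In \emph{targeted data poisoning}, an attacker edits a training set so that the model trained on it gives a chosen label to a chosen test point. \citet{gupta} study a deliberately weak attacker. It can only flip labels, and it knows that the victim uses a linear classifier but not how that classifier is trained. They measure a dataset by its \emph{robustness} $r$, the least number of flips after which some linear classifier fits the data and labels the test point as desired. They prove that computing $r$ is NP-hard, and they give procedures that bound it from both sides.

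This definition lets the attacker choose among the classifiers that fit the poisoned data. In an actual attack, the victim makes that choice. The quantity that matters to a black-box attacker is therefore the following.
\begin{quote}\itshape
The least number of label flips after which every classifier that the victim might return labels the test point as desired.
\end{quote}

For example, let half of the training points lie at $1\in\R$ and half at $2$, all labeled $+1$, and let the attacker want the label $+1$ at $-1$. Then $r=0$. However, a victim can fit these data and still predict $-1$ at the test point. The only separable labeling that rules this out flips half of all labels. The experiments of \citet{gupta} also show that spending $r$ flips or more need not be enough. Poisoning according to their upper bound on $r$ succeeds for only 17\% of the test points of their digits dataset and 33\% of their census dataset. This leaves open whether $r$ says anything about the cost of an attack that is sure to work.

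We show that it does, for victims that fit their data. Call a victim \emph{$k$-tolerant} if it makes at most $k$ training errors whenever the data are separable. Let $R_k$ be the cost of a single attack that defeats all such victims.

We make four contributions. First, for $m\ge(d+1)(k+1)$ training points in general position in $\R^d$, we prove
\[
r\ \le\ R_k\ \le\ r+d(k+1)
\]
for all labels and all test points, and we show that the upper bound is attained (Theorems~\ref{thm:main} and~\ref{thm:tight}). In particular, $d$ extra flips defeat all training procedures that fit separable data exactly, however large the dataset is. Second, we give a polynomial-time algorithm that turns any classifier with the desired prediction into such an attack. For points in general position its overhead is $2dk+O(d\sqrt{\log m})$, as long as $m$ is at least that number (Theorem~\ref{thm:alg}). Third, for victims that nearly minimize the training error and labels with bounded random noise, we show that the black-box label flipper matches an attacker who can replace whole examples, up to a factor $1+\epsilon$ and an additive term (Theorem~\ref{thm:half}). Fourth, we prove asymptotic versions for i.i.d.\ data and almost every test point that cover non-linear classifiers, including neural networks of a fixed architecture (Theorem~\ref{thm:vc}).

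\section{Related Work}

Most targeted label-flip attacks are tied to a training procedure. \citet{yang} use the influence function of a known model, and \citet{zhao} attack a substitute model and measure how well the attack transfers. Recent exact certificates also fix the procedure \citep{mohgaonkar,sosnin}. The earlier attack closest to ours is that of \citet{zhu}. They observe that a test point in the convex hull of identically labeled poisons receives their label from every linear classifier that fits them, and they perturb \emph{features} to arrange this. Our attacker cannot move any point and must keep the whole dataset separable.

On the side of the defender, \citet{gao}, \citet{balcan} and \citet{hanneke22} study which predictions can be protected against targeted poisoning. \citet{balcan} note that relabeling half of the points on which two hypotheses disagree prevents a reliable prediction. That argument makes the wrong answer possible. Theorem~\ref{thm:half} starts from the same halving and makes the wrong answer unavoidable for every near-minimizer of the training error.

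After a projective transformation, our problem concerns the \emph{regression depth} of \citet{rousseeuw}. \citet{amenta} and \citet{mizera} proved by topological arguments that a fit of depth $m/(d+1)$ exists, and \citet{schnider} proved a version for open cells. In our terms, the latter says that $R_k$ is finite for $m\ge(d+1)(k+1)$ points in general position. These theorems do not locate the deep fit, so they bound the attack only by $m$. We also use Brouwer's theorem, but we find a deep fit close to any prescribed one.

Our algorithm combines several known tools: Forster's transform \citep{forster}, optimal design \citep{kiefer}, the shrinking of a few rows to bound leverage scores \citep{cohen}, quantile regression \citep{koenker} and discrepancy rounding \citep{bansal}. Forster's transform has recently been used to compute approximate centerpoints (\citealp{cherapanamjeri}; see also arXiv:2612.19446). That problem has no constraint on the distance from a starting point.

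\section{Problem Setting}

\subsection{Preliminaries}
The clean dataset is $\ctdata=\{(x_i,y_i)\mid i\in[m]\}$ with $x_i\in\R^d$ and $y_i\in\{+1,-1\}$. The attacker's target is $(x_t,y_t)$. The hypothesis space $\hypo$ consists of the classifiers $\sgn(w\cdot x+b)$, where $\sgn(0)=+1$. We call $w\cdot x+b$ the \emph{score}. By increasing $b$ slightly, we may always assume that a score is nonzero at $x_1,\dots,x_m$ and $x_t$.

We write $\err(f)$ for the number of errors of $f$ on $\ctdata$, and $\opt=\min_{f\in\hypo}\err(f)$. A dataset is \emph{separable} if some $f\in\hypo$ makes no error on it. We do not assume that $\ctdata$ is separable.

Let $s$ be the largest number of training points, counted with multiplicity, on one affine hyperplane. The points are in \emph{general position} if $s\le d$. This holds almost surely for samples from a density. We write $z_+=\max(z,0)$.

\subsection{Threat Model}
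We use the game of \citet{gupta}.
\begin{enumerate}
\item The attacker sees $\ctdata$ and flips some labels to obtain $\ptdata$.
\item The victim runs a procedure, unknown to the attacker, that maps $\ptdata$ to some $f\in\hypo$.
\item The attacker wins if $f(x_t)=y_t$.
\end{enumerate}
A victim that ignores its data cannot be attacked, so some assumption is needed. We consider two. A victim is \emph{$k$-tolerant} if $f$ makes at most $k$ errors on $\ptdata$ whenever $\ptdata$ is separable. It is \emph{$k$-optimal} if, on every $\ptdata$, $f$ makes at most $k$ more errors than the best classifier in $\hypo$. Every $k$-optimal victim is $k$-tolerant.

The hard-margin SVM, the perceptron run to convergence, and all minimizers of the unregularized hinge or modified Huber loss are $0$-tolerant. For a regularized or early-stopped victim, our attacks on tolerant victims give a dichotomy: it either outputs $y_t$ or makes more than $k$ errors on a separable dataset.

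\subsection{Black-Box Robustness}
The robustness of \citet{gupta} is
\[
r=\min\{\err(f)\mid f\in\hypo,\ f(x_t)=y_t\}.
\]
We let $R_k$ be the least number of flips of one attack that wins against all $k$-tolerant victims. We define $B_k$ in the same way for $k$-optimal victims, so $B_k\le R_k$.

Call $g\in\hypo$ \emph{$k$-forcing} if every $f\in\hypo$ with $f(x_t)\ne y_t$ disagrees with $g$ on more than $k$ training points. Such a $g$ has $g(x_t)=y_t$. Relabeling the data by $g$ wins against every $k$-tolerant victim. Conversely, consider the $k$-tolerant victim that predicts $-y_t$ at $x_t$ whenever it is allowed to. It loses only on datasets labeled by a $k$-forcing classifier. Hence
\begin{equation}\label{eq:R}
R_k=\min\{\err(g)\mid g\text{ is $k$-forcing}\}\ \ge\ r .
\end{equation}
This also shows that $R_k$ is the cost of a white-box attack on the most resistant $k$-tolerant victim.

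\section{Computing Black-Box Robustness}

Our first result says that a forcing classifier can be found near every classifier that has the desired prediction.

\begin{theorem}\label{thm:main}
Let $k\ge0$ and $m>(d+1)k+s$. For every $f\in\hypo$ with $f(x_t)=y_t$, some $k$-forcing classifier disagrees with $f$ on at most $dk+s$ training points. Consequently
\[
r\le R_k\le r+dk+s .
\]
In particular, $R_k\le r+d(k+1)$ for $m\ge(d+1)(k+1)$ training points in general position.
\end{theorem}

Under the latter assumptions, any bounds $\check r\le r\le\hat r$, such as those computed by \citet{gupta}, give $\check r\le R_k\le\hat r+d(k+1)$.

We first choose coordinates. Let $g_0$ be a score for $f$ that is nonzero at all training points and at $x_t$. For $q\in\R^d$ and $i\in[m]$, put
\[
g_q(x)=g_0(x)-q\cdot(x-x_t),\qquad a_i=\frac{x_i-x_t}{g_0(x_i)} .
\]
Every $g_q$ labels $x_t$ as $y_t$, and $g_q(x_i)=g_0(x_i)(1-a_i\cdot q)$. Call $q$ \emph{regular} if $a_i\cdot q\ne1$ for all $i$. For regular $q$, the classifier $\sgn g_q$ disagrees with $f$ exactly on $\{i\mid a_i\cdot q>1\}$. By the definition of $s$, for all $q$ and all $u\ne0$,
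\begin{equation}\label{eq:s}
|\{i\mid a_i\cdot q=1\}|\le s,\qquad |\{i\mid a_i\cdot u=0\}|\le s .
\end{equation}

\begin{lemma}\label{lem:escape}
Let $m>k$ and let $q$ be regular. If $\sgn g_q$ is not $k$-forcing, there is a vector $u\ne0$ such that $(a_i\cdot u)(a_i\cdot q-1)>0$ for all but at most $k$ indices $i$.
\end{lemma}
\begin{proof}
Let $h$ be the score of a classifier that labels $x_t$ as $-y_t$ and disagrees with $\sgn g_q$ on at most $k$ training points. Scale it so that $h(x_t)=-g_q(x_t)$. Then $g_q+h$ vanishes at $x_t$, so it equals $-u\cdot(x-x_t)$ for some $u$. Its value at $x_i$ is $-g_0(x_i)\,(a_i\cdot u)$. Where the two classifiers agree, this value has the strict sign of $g_q(x_i)=-g_0(x_i)(a_i\cdot q-1)$. They agree somewhere because $m>k$, so $u\ne0$.
\end{proof}

We call $u$ an \emph{escape direction}, and we call the at most $k$ remaining indices its \emph{exceptions}.

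\begin{proof}[Proof of Theorem~\ref{thm:main}]
A \emph{cell} is a vector $\sigma=(\sgn(a_i\cdot q-1))_{i\in[m]}$ with $q$ regular. It is \emph{near} if at most $dk+s$ of its entries are $+1$, and \emph{far} otherwise. Suppose that no near cell gives a $k$-forcing classifier. By Lemma~\ref{lem:escape}, every near cell $\sigma$ has a vector $u_\sigma$ with $\sigma_i\,(a_i\cdot u_\sigma)>0$ outside at most $k$ exceptions.

\textbf{A vector field.} By \eqref{eq:s}, the $(s+1)$-th smallest of the numbers $|a_i\cdot u|$ is a positive continuous function on the unit sphere. Hence there is a radius $\Gamma$ such that
\begin{equation}\label{eq:far}
\|q\|=\Gamma\quad\Longrightarrow\quad |a_i\cdot q|>2\ \text{ for at least $m-s$ indices.}
\end{equation}
Similarly, there is an $\epsilon\in(0,1]$ such that $Z(q)=\{i\mid |a_i\cdot q-1|<\epsilon\}$ has at most $s$ elements whenever $\|q\|\le\Gamma$. Define the continuous functions
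\[
\varphi_\sigma(q)=\Big(\epsilon+\min_i\sigma_i(a_i\cdot q-1)\Big)_+,\qquad
v(q)=\sum_{\sigma\text{ near}}\varphi_\sigma(q)\,u_\sigma+\sum_{\sigma\text{ far}}\varphi_\sigma(q)\,q .
\]
Call $\sigma$ \emph{active} at $q$ if $\varphi_\sigma(q)>0$. Regular points are dense, so some cell is active at every $q$. An active cell has $\sigma_i=\sgn(a_i\cdot q-1)$ for all $i\notin Z(q)$.

Let $\Pi$ be the Euclidean projection onto the ball of radius $\Gamma$. By Brouwer's theorem, the map $q\mapsto\Pi(q-v(q))$ has a fixed point $q$ in this ball. There $v(q)=-\lambda q$ for some $\lambda\ge0$, and $\lambda=0$ unless $\|q\|=\Gamma$. Therefore
\[
\sum_{\sigma\text{ near}}\varphi_\sigma(q)\,u_\sigma=-\mu q,\qquad\text{where }\ \mu=\lambda+\sum_{\sigma\text{ far}}\varphi_\sigma(q)\ge0 .
\]

\textbf{Case $\mu=0$.} All active cells are near, and $0$ is a convex combination of their vectors $u_\sigma$. By Carath\'eodory's theorem, at most $d+1$ of these vectors suffice. Since $m>(d+1)k+s$, some $i\notin Z(q)$ is an exception of none of them. Their inner products with $a_i$ all have the strict sign of $a_i\cdot q-1$. This is a contradiction.

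\textbf{Case $\mu>0$.} By Carath\'eodory's theorem for cones, $-q$ is a nonnegative combination of at most $d$ vectors $u_\sigma$ of active near cells. Let $J$ be the union of their exceptions, so $|J|\le dk$. For $i\notin J\cup Z(q)$ we get $-(a_i\cdot q)(a_i\cdot q-1)\ge0$, that is,
\[
0\le a_i\cdot q<1 .
\]
So every active cell has all its $+1$ entries in $J\cup Z(q)$, and is near. It follows that $\lambda=\mu>0$, and hence $\|q\|=\Gamma$. But every index with $|a_i\cdot q|>2$ lies in $J$. Now \eqref{eq:far} gives $m-s\le dk$, again a contradiction.

Thus some near cell is $k$-forcing. The bound on $R_k$ follows from \eqref{eq:R} by taking $f$ with $\err(f)=r$.
\end{proof}

\subsection{Lower Bound via Axis-Aligned Data}

If the data lie along the coordinate axes, the victim can adjust each weight separately. The attacker must then pay $k+1$ flips on every axis.

\begin{theorem}\label{thm:tight}
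For all integers $d\ge1$ and $k,r\ge0$, there are a dataset of $m\ge(d+1)(k+1)$ points in general position in $\R^d$ and a target with robustness $r$ and $R_k=r+d(k+1)$.\footnote{Proofs not given in the main text are in the Appendix.}
\end{theorem}

The example in the Introduction shows that the term $s$ in Theorem~\ref{thm:main} is needed. The condition $m\ge(d+1)(k+1)$ is needed as well. Take $x_i=(i,i^2,\dots,i^d)$ and $x_t=0$. The labelings of $x_t,x_1,\dots,x_m$ by $\hypo$ are the sequences with at most $d+1$ runs. If $m<(d+1)(k+1)$, a separable labeling of the training points has at most $d$ runs, or it has a run of length at most $k$ whose reversal leaves at most $d$ runs. Then $x_t$ can take either label, so $R_k=\infty$.

\subsection{Efficient Attack via Reweighting}

The proof of Theorem~\ref{thm:main} gives no efficient algorithm. In the rest of this section, the input is rational and the training points are in general position. For any $q$, the vectors $a_i$ with $a_i\cdot q=1$ are then linearly independent. Indeed, the corresponding points $x_i$ are affinely independent, and they lie in the zero set of $g_q$, which misses $x_t$. So a small move of $q$ can give these numbers $a_i\cdot q-1$ any prescribed signs without changing the other signs.

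This already handles $k=0$ with $m\ge d+1$. Compute a vertex $q$ of the polyhedron $\{q\mid a_i\cdot q\le1\ \forall i\}$, and let $Z$ be its $d$ tight constraints. Choose $j\notin Z$ and write $a_j=\sum_{i\in Z}\lambda_ia_i$. Move $q$ to a nearby regular point at which, for $i\in Z$, $a_i\cdot q>1$ exactly when $\lambda_i>0$. An escape direction without exceptions would satisfy both $a_j\cdot u<0$ and $\sum_{i\in Z}\lambda_i\,(a_i\cdot u)\ge0$. Hence $\sgn g_q$ is $0$-forcing, and it differs from $f$ on at most $d$ points.

For larger $k$, we need a linear dependence among the $a_i$ that no $k$ of them can dominate, and we must obtain it while changing only about $dk$ labels. The next lemma supplies suitable weights. It shrinks few vectors, and it selects a fractional subset of small total weight that dominates every shrunken vector.

\begin{lemma}\label{lem:weights}
Let $\kappa\ge1$ be an integer, and suppose that $a_1,\dots,a_m\in\mathbb{Q}^d$ contain $\kappa+2$ disjoint bases. In polynomial time one can find rational numbers $c_i\in(0,1]$ and $\omega_i\in[0,1]$ with the following properties, where $\ta_i=c_ia_i$ and $M=\sum_i\omega_i\ta_i\ta_i^{T}$.
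\begin{enumerate}
\item[(a)] $M$ is positive definite, and $\ta_i^{T}M^{-1}\ta_i\le1/\kappa$ for all $i$.
\item[(b)] $\sum_i\omega_i\le(\kappa+2)d$.
\item[(c)] If $c_i<1$, then $\omega_i=1$.
\end{enumerate}
\end{lemma}

With these weights we solve a linear program, and we round its dual solution using the following published result.

\begin{lemma}[Gram--Schmidt walk, \citealp{bansal}]\label{lem:gs}
There is a randomized polynomial-time algorithm that, given vectors $v_1,\dots,v_n$ of Euclidean norm at most $1$ and $z\in[-1,1]^n$, returns $z'\in\{-1,1\}^n$ such that $Y=\sum_i(z'_i-z_i)v_i$ satisfies $\E\,e^{p\cdot Y}\le e^{20\|p\|^2}$ for every vector $p$.
\end{lemma}

\subsection{Algorithm}

\begin{algorithm}[t]
\caption{\textsc{Force}$(\ctdata,(x_t,y_t),f,k)$}
\label{alg:force}
\textbf{Input}: dataset $\ctdata$, target $(x_t,y_t)$, classifier $f$ with $f(x_t)=y_t$, tolerance $k$\\
\textbf{Parameters}: $\tau=\lceil\sqrt{80\ln(4m)}\,\rceil$ and $\kappa=2k+\tau+1$\\
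\textbf{Output}: a $k$-forcing classifier
\begin{algorithmic}[1]
\STATE Compute the vectors $a_i$ from $f$, and compute $c_i,\omega_i,\ta_i,M$ by Lemma~\ref{lem:weights}.
\STATE By linear programming, find a minimizer $q$ of $F(q)=\sum_ic_i\big[(a_i\cdot q-1)_+-\tfrac{\omega_i}{2}(a_i\cdot q-1)\big]$.
\STATE Find $\theta\in[0,1]^m$ with $\theta_i=1$ if $a_i\cdot q>1$, $\theta_i=0$ if $a_i\cdot q<1$, and $\sum_i\theta_i\ta_i=\frac12\sum_i\omega_i\ta_i$.
\REPEAT
\STATE Round $\theta$ to $\theta'\in\{0,1\}^m$ by applying Lemma~\ref{lem:gs} to the indices with $a_i\cdot q=1$, with $v_i=\sqrt\kappa\,M^{-1/2}\ta_i$, $z_i=2\theta_i-1$ and $z'_i=2\theta'_i-1$.
\STATE $e\gets\sum_i(\theta'_i-\theta_i)\ta_i$
\UNTIL{$|2\kappa\,\ta_i^{T}M^{-1}e|\le\tau$ for all $i\in[m]$}
\STATE Move $q$ to a nearby regular point $q'$ such that $a_i\cdot q'>1$ exactly when $\theta'_i=1$.
\STATE \textbf{return} $\sgn g_{q'}$
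\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:force} puts these steps together. Its input $f$ can be any classifier with the desired prediction, for instance the one that \citet{gupta} learn by augmentation.

\begin{theorem}\label{thm:alg}
Let the input be rational and the training points in general position. Let $\tau=\lceil\sqrt{80\ln(4m)}\,\rceil$ and $m\ge d(2k+\tau+4)$. Algorithm~\ref{alg:force} runs in expected time polynomial in the input length. It returns a $k$-forcing classifier that disagrees with $f$ on at most $d(2k+\tau+4)$ training points. Relabeling by this classifier defeats every $k$-tolerant victim with
\[
\err(f)+2dk+O(d\sqrt{\log m})
\]
flips or fewer.
\end{theorem}

\begin{proof}
\textbf{Running time.} Any $d+1$ of the vectors $a_i$ span $\R^d$. Since $m\ge d(\kappa+3)$, we can remove $\kappa+2$ disjoint bases one after another, so Lemma~\ref{lem:weights} applies. The function $F$ is convex, piecewise linear and nonnegative, so it has a minimizer. The conditions on $\theta$ state that $0$ is a subgradient there. They form a feasible linear program.

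Define $v_i=\sqrt\kappa\,M^{-1/2}\ta_i$ for every $i\in[m]$. Property (a) gives $\|v_i\|\le1$. The walk needs only the inner products of these vectors, which are rational. Its error vector is $Y=2\sqrt\kappa\,M^{-1/2}e$, so $2\kappa\,\ta_i^TM^{-1}e=v_i\cdot Y$. By Lemma~\ref{lem:gs} and the Chernoff bound,
\[
\Pr[\,|v_i\cdot Y|>\tau\,]\le2\exp(-\tau^2/80)\le\frac1{2m}.
\]
Thus each iteration ends the loop with probability at least $1/2$. Line 8 is possible because the tight vectors $a_i$ are linearly independent.

\textbf{Number of changed labels.} By the choice of $\theta$,
\[
0\le F(q)=\sum_ic_i\Big(\theta_i-\frac{\omega_i}2\Big)(a_i\cdot q-1)=-\sum_ic_i\Big(\theta_i-\frac{\omega_i}2\Big).
\]
Together with (c), this gives
\[
\sum_i\theta_i=\sum_ic_i\theta_i+\sum_i(1-c_i)\theta_i\le\sum_i\frac{c_i\omega_i}2+\sum_i(1-c_i)\omega_i\le\sum_i\omega_i .
\]
Rounding changes at most $d$ coordinates. By (b), the output disagrees with $f$ on $\sum_i\theta'_i\le(\kappa+3)d=d(2k+\tau+4)$ points.

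\textbf{The output is $k$-forcing.} Otherwise, let $u$ be an escape direction for $q'$. Scale it so that $\max_i|\ta_i\cdot u|=1$, and let $j$ attain the maximum. By Cauchy--Schwarz and (a), $1\le(\ta_j^TM^{-1}\ta_j)(u^TMu)\le u^TMu/\kappa$. Hence
\begin{equation}\label{eq:spread}
\sum_i\omega_i|\ta_i\cdot u|\ \ge\ \sum_i\omega_i(\ta_i\cdot u)^2\ \ge\ \kappa .
\end{equation}
Put $\gamma_i=\frac12+\ta_i^TM^{-1}e$. The exit condition of the loop says that both $\gamma_i$ and $1-\gamma_i$ are at least $(\kappa-\tau)/(2\kappa)$. Since $e=MM^{-1}e=\sum_i\omega_i(\ta_i^TM^{-1}e)\,\ta_i$, we have
\[
\sum_i\theta'_i\ta_i=\sum_i\gamma_i\omega_i\ta_i .
\]
Now consider
\[
W=\sum_i\big[(\ta_i\cdot u)_+-\theta'_i\,(\ta_i\cdot u)\big]=\sum_i\big[(\ta_i\cdot u)_+-\gamma_i\omega_i\,(\ta_i\cdot u)\big].
\]
In the first sum, each term is at most $1$, and it is $0$ unless $i$ is an exception of $u$. So $W\le k$. In the second sum, term $i$ is at least $\min(\gamma_i,1-\gamma_i)\,\omega_i|\ta_i\cdot u|$. By \eqref{eq:spread}, $W\ge(\kappa-\tau)/2=k+\frac12$. This is a contradiction.
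\end{proof}

\section{Other Victims}

\subsection{Error Minimizers via Partial Relabeling}

Against a $k$-optimal victim, the poisoned data need not be separable, and the attack can be cheaper. There is a simple limit to the saving. Suppose that an attacker replaces $n$ examples, features included, and that some error minimizer on the new data labels $x_t$ as $y_t$. The error count of every classifier has changed by at most $n$, so $r-n\le\opt+n$. Hence
\begin{equation}\label{eq:half}
n\ge\frac{r-\opt}2,\qquad\text{and in particular}\qquad B_k\ge\frac{r-\opt}2 .
\end{equation}

A black-box label flipper can nearly meet this bound. It takes a $K$-forcing classifier for a larger $K$ and tilts the labels only slightly in its favor. Every classifier with the other prediction differs from it on more than $K$ points, and on sets of that size the tilt outweighs random fluctuations.

\begin{theorem}\label{thm:half}
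Fix training points with $m>(d+1)k+s$, a classifier $f^*\in\hypo$, and $\beta,\epsilon,\delta\in(0,1]$. Let the labels be independent with $\E[y_i]f^*(x_i)\ge\beta$. With probability at least $1-\delta$, for all targets simultaneously,
\[
\frac{r-\opt}2\ \le\ B_k\ \le\ (1+\epsilon)\,\frac{r-\opt}2+(d+1)K+s,
\]
where
\[
K=O\left(\frac{d\log m+\log(1/\delta)}{\epsilon^2\beta^2}+\frac{k}{\epsilon\beta}\right).
\]
\end{theorem}

The case $\beta=1$ covers every separable labeling of the points, with no randomness. In general position it gives $B_k=(\frac12+o(1))\,r$ whenever $r/(d^2\log m+dk)\to\infty$. On noisy data, the theorem shows that $r$ overstates the cost of attacking these victims, because it counts $\opt$ errors that the attacker need not repair.

\subsection{Non-Linear Classifiers}

The definitions of $r$, $R_k$ and $B_k$ make sense for any hypothesis space $\hypo$. Relations \eqref{eq:R} and \eqref{eq:half} remain valid if $\hypo$ attains both labels at $x_t$. A distribution-free bound like Theorem~\ref{thm:main} is false in general. For intervals of length less than $1$, no labeling forces the label $+1$ at a test point that is far from all training points. Asymptotically, however, the black-box attacker still pays nothing extra.

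A class is \emph{pointwise measurable} if each member is a pointwise limit of a sequence from one countable subclass of measurable functions. This is a standard regularity condition \citep{vdv}. ReLU networks of a fixed architecture with an output bias have finite VC dimension \citep{bartlett}. They also satisfy this condition: raise the bias slightly and use rational parameters.

\begin{theorem}\label{thm:vc}
Let $\hypo$ be a pointwise measurable class of finite VC dimension. Let the training data be i.i.d.\ from any distribution $P$, and let $k=o(m)$. Write $L(h)$ for the error of $h$ under $P$, $L^*$ for the Bayes error, and $r_\infty=\inf\{L(h)\mid h\in\hypo,\ h(x_t)=y_t\}$. For $P$-almost every $x_t$ at which $\hypo$ attains both labels, and for either $y_t$, almost surely
\[
\lim_{m\to\infty}\frac{R_k}m=\lim_{m\to\infty}\frac rm=r_\infty .
\]
If also $\inf_{h\in\hypo}L(h)=L^*$, then almost surely $B_k/m\to(r_\infty-L^*)/2$.
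\end{theorem}

\section{Conclusion and Future Work}

For $m\ge(d+1)(k+1)$ points in general position, the robustness $r$ determines the cost of defeating all $k$-tolerant victims up to an additive $d(k+1)$, and this term is sharp. No choice of loss or optimizer within that class of victims buys more protection. Once a classifier with the desired prediction is known, an attack with a comparable overhead can be found in polynomial time. Finding the best such classifier remains NP-hard \citep{gupta}.

Our results are theoretical, and they do not cover victims whose regularization causes many training errors. The black-box cost for those victims is open. It is also open whether the exact overhead $d(k+1)$ can be reached in polynomial time for all $k$.

\appendix
\section{Appendix: Remaining Proofs}

\subsection{Proof of Theorem~\ref{thm:tight}}

Let $N=r+(d+1)(k+1)$ and $n=2N+r$. On each coordinate axis $j\in[d]$, place the points $e_j,2e_j,\dots,ne_j$. Label the $r$ middle points of the first axis $-1$ and all other points $+1$. Let $x_t=(-1,\dots,-1)$ and $y_t=+1$. The dataset is a sufficiently small perturbation of the training points into general position.

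We claim that if $g(x_t)=+1$, then the labeling of the perturbed points by $g$ is of one of two types:
\begin{enumerate}
\item[(i)] it labels a whole axis $-1$; or
\item[(ii)] it is also the labeling of the unperturbed points by a score that is nonzero on all of them.
\end{enumerate}
Otherwise, one offending labeling occurs for a sequence of perturbations tending to zero. Normalize the corresponding parameters to unit length and pass to a limit $(w,b)\ne0$. It satisfies $b-\sum_jw_j\ge0$. If $b=0$, then some $w_j<0$, and the labeling has type (i). If $b\ne0$, the limit score vanishes on at most one point of each axis, and it gives the labeling at all other points. A small change of $w_j$ gives the exceptional point on axis $j$ its required label and affects no other label. So the labeling has type (ii). This proves the claim.

A labeling of type (i) has at least $2N$ errors. A labeling of type (ii) changes sign at most once on each axis, so it has at least $N$ errors if it labels a middle point of the first axis $-1$. Thus every $g$ with $g(x_t)=+1$ and $\err(g)<N$ has type (ii) and errs on all $r$ middle points. The constant classifier $+1$ has $r$ errors, so the robustness is $r$.

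Suppose that such a $g$ labels at most $k$ points of some axis $j$ as $-1$. In the unperturbed score from (ii), increase $w_j$ until the score is positive on axis $j$ and negative at $x_t$. Its values on the other axes do not change. Fix one such score for each of the finitely many labelings and axes. All of them keep their signs under a small enough perturbation. Hence $g$ is not $k$-forcing.

So a $k$-forcing classifier has at least $\min\{N,\,r+d(k+1)\}=r+d(k+1)$ errors. Theorem~\ref{thm:main} gives equality. \qed

\subsection{Proof of Lemma~\ref{lem:weights}}

The three properties are unchanged by a common scaling of the $a_i$, so assume that these vectors are integral. Put $\nu=\kappa+1$ and $\eta=1/(10m)$. Note that $\nu d\le m$. Let
\[
T=\Big\lceil(\nu+1)\Big(m+1+\nu\ln\det\sum_ia_ia_i^T\Big)\Big\rceil+1,
\]
which is polynomially bounded in the input length. For $p\in[0,T]^m$ and $\omega\in[\eta,1]^m$, define
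\[
A=\sum_i\omega_ie^{-p_i}a_ia_i^T,\qquad
\Phi(p,\omega)=\nu\ln\det A+\sum_i(p_i-\omega_i),\qquad
n_i=\nu e^{-p_i}a_i^TA^{-1}a_i .
\]

\textbf{An approximate saddle point.} The function $\Phi$ is concave in $\omega$. It is convex in $p$, because the Cauchy--Binet formula writes $\det A$ as a nonnegative combination of exponentials of linear functions of $p$. Its partial derivatives are $1-\omega_in_i$ and $n_i-1$. Since $0\le\omega_in_i\le\nu$, they are at most $\nu/\eta$ in absolute value.

For a convex--concave $G$-Lipschitz function on boxes of diameter $D$, projected gradient descent--ascent with averaging reaches duality gap $\xi$ in $O((GD/\xi)^2)$ steps \citep[Section 5.2]{bubeck}. Here $G$ and $D$ are polynomially bounded, and we take $\xi=\eta^2$. Gradients are needed only to inverse-polynomial accuracy, which takes polynomially many bits. So in polynomial time we obtain rational $(p,\omega)$ such that, for all feasible $p'$ and $\omega'$,
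\begin{equation}\label{eq:saddle}
\Phi(p,\omega')-\eta^2\ \le\ \Phi(p,\omega)\ \le\ \Phi(p',\omega)+\eta^2 .
\end{equation}

One of the $\nu+1$ disjoint bases, say $I$, has $\sum_{i\in I}p_i\le\sum_ip_i/(\nu+1)$. Its determinant is a nonzero integer, so $\Phi(p,\mathbf1)\ge\sum_ip_i/(\nu+1)-m$. By \eqref{eq:saddle}, also $\Phi(p,\mathbf1)\le\Phi(0,\omega)+1\le\nu\ln\det\sum_ia_ia_i^T+1$. Hence $p_i\le T-1$ for all $i$.

\textbf{Consequences of \eqref{eq:saddle}.} Multiplying the coefficient $\omega_ie^{-p_i}$ by $1+z$ multiplies $\det A$ by $1+z\omega_in_i/\nu$. We use this with $-\ln(1-\eta)\le\eta+\eta^2$ and $e^\eta-1\le\eta+\eta^2$.
\begin{enumerate}
\item If $\omega_i\le1-\eta$, increase $\omega_i$ by $\eta$. This gives $\ln(1+\eta n_i)\le\nu\ln(1+\eta n_i/\nu)\le\eta+\eta^2$, so $n_i\le1+2\eta$. If $\omega_i>1-\eta$, increase $p_i$ by $-\ln(1-\eta)$. This gives $\eta\,\omega_in_i\le\eta+2\eta^2$. In both cases, $n_i\le1+4\eta$.
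\item If $p_i\ge\eta$, decrease $p_i$ by $\eta$. This gives $(\eta+\eta^2)\,\omega_in_i\ge\eta-\eta^2$. By item 1, $\omega_i\ge1-6\eta$.
\item Replace $\omega$ by $(1-\eta)\omega+\eta^2\mathbf1$. The new matrix is at least $(1-\eta)A$, so $\nu d\ln(1-\eta)+\eta\sum_i\omega_i-m\eta^2\le\eta^2$. Hence $\sum_i\omega_i\le\nu d+3m\eta$.
\end{enumerate}

\textbf{The weights.} If $p_i<\eta$, set $c_i=1$ and keep $\omega_i$. Otherwise, raise $\omega_i$ to $1$ and choose a rational $c_i>0$ with $e^{-p_i}\le c_i^2\le e^{\eta-p_i}$. These two inequalities then hold for all $i$, every $c_i$ is at most $1$, and (c) holds. By items 2 and 3, the new weights sum to at most $\nu d+9m\eta\le(\kappa+2)d$, which is (b). Finally, $M\succeq A$, so
\[
\ta_i^TM^{-1}\ta_i\le\frac{e^\eta n_i}{\nu}\le\frac{1+6\eta}{\kappa+1}\le\frac1\kappa .
\]
This is (a). \qed

\subsection{Proof of Theorem~\ref{thm:half}}

The lower bound is \eqref{eq:half}. For the upper bound, put
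\[
\gamma=\frac{\epsilon\beta}3,\qquad \Lambda=2(d+1)\ln(m+1)+\ln\frac3\delta,\qquad K=\Big\lceil\frac{8\Lambda}{\gamma^2}+\frac{2k}\gamma\Big\rceil .
\]
Theorem~\ref{thm:main} shows that $R_k$ is finite, so $B_k\le m$. We may therefore assume $m>(d+1)K+s$.

Let $\beta_i=\E[y_i]f^*(x_i)$. Define auxiliary labels $\tilde y_i$ independently. If $y_i=f^*(x_i)$, flip it with probability $(\beta_i+\gamma)/(1+\beta_i)$; otherwise keep it. Then $\E[\tilde y_i]f^*(x_i)=-\gamma$. For $g\in\hypo$, let $\Delta_g=\{i\mid g(x_i)\ne f^*(x_i)\}$. Let $y^g_i$ be $\tilde y_i$ on $\Delta_g$ and $y_i$ elsewhere. For fixed $g$, these labels are independent and $\E[y_i^g]\,g(x_i)\ge\gamma$.

Consider the following inequalities for $f,g\in\hypo$, where $U=\{i\mid f(x_i)\ne g(x_i)\}$:
\begin{align}
&\sum_{i\in U}y_i^g\,g(x_i)\ge\frac\gamma2|U| &&\text{if }|U|\ge K,\label{eq:e1}\\
&\sum_{i\in\Delta_g}y_if^*(x_i)\ge\frac\beta2|\Delta_g|,\qquad \sum_{i\in\Delta_g}\tilde y_if^*(x_i)\ge-\frac{3\gamma}2|\Delta_g| &&\text{if }|\Delta_g|\ge K.\label{eq:e2}
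\end{align}
By Hoeffding's inequality, each fails with probability at most $\exp(-\gamma^2K/8)\le e^{-\Lambda}$. By Sauer's lemma, $\hypo$ induces at most $(m+1)^{d+1}$ labelings of the training points. So all the inequalities hold together with probability at least $1-\delta$. In particular, with at least this probability over $y$, some choice of $\tilde y$ makes them all hold. Fix such $y$ and $\tilde y$, and fix any target.

Theorem~\ref{thm:main} gives a $K$-forcing $g$ with $\err(g)\le r+dK+s$. The attacker submits the labels $y^g$. If $f(x_t)\ne y_t$, then $|U|>K$. The sum in \eqref{eq:e1} is the number of errors of $f$ minus that of $g$ on the poisoned data, and it exceeds $\gamma K/2\ge k$. So no $k$-optimal victim returns $f$, and the attack wins.

Let $n$ be the number of flips. If $|\Delta_g|<K$, then $n<K$ and we are done. Otherwise, put
\[
G=\sum_{i\in\Delta_g}y_if^*(x_i)=\err(g)-\err(f^*)\le r-\opt+dK+s .
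\]
Every flip changes $y_if^*(x_i)$ from $+1$ to $-1$. By \eqref{eq:e2},
\[
2n=G-\sum_{i\in\Delta_g}\tilde y_if^*(x_i)\le G+\frac{3\gamma}2\cdot\frac{2G}\beta=(1+\epsilon)G .
\]
Since $(1+\epsilon)/2\le1$, the bound follows. \qed

\subsection{Proof of Theorem~\ref{thm:vc}}

Let $\hypo_0$ be the countable subclass, with a fixed enumeration, and let $\dist(g,h)=P(g(x)\ne h(x))$. By dominated convergence, every $h\in\hypo$ can be approximated in this distance by members of $\hypo_0$ that agree with it at any given point.

For $g\in\hypo_0$, let $\core(g)$ be the set of points $x$ such that hypotheses arbitrarily close to $g$ disagree with $g$ at $x$. This is the disagreement core used in active learning \citep{hanneke12}. The hypotheses may be taken from $\hypo_0$, so the set is measurable. A given $g$ can have a large core. The next lemma shows that a small change of $g$ makes the core small.

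\begin{lemma}\label{lem:core}
For every $h\in\hypo_0$ and $\epsilon>0$, some $g\in\hypo_0$ has $\dist(g,h)\le\epsilon$ and $P(\core(g))\le\epsilon$.
\end{lemma}
\begin{proof}
Suppose not. Let $\ell-1$ be the VC dimension, let $n\ge\ell$, and put $\delta=\min(\epsilon,1/n)/(2\ell)$. For $g\in\hypo_0$, $x\in\core(g)$ and $j\ge1$, let $g^{x,j}$ be the first member of $\hypo_0$ that is within distance $\delta2^{-j}$ of $g$ and differs from it at $x$. Draw independent points $z_1,\dots,z_n$ from $P$. By the Borel--Cantelli lemma and the countability of $\hypo_0$, the following holds almost surely. Whenever $g\in\hypo_0$ and $z_i\in\core(g)$, the hypothesis $g^{z_i,j}$ agrees with $g$ on all the other sample points for all large $j$.

Fix $I=\{i_1<\dots<i_\ell\}\subseteq[n]$ and set $h_0=h$. For $a=1,\dots,\ell$, say that step $a$ \emph{succeeds} if $z_{i_a}\in\core(h_{a-1})$ and $h_{a-1}(z_{i_a})=h(z_{i_a})$. If it fails, stop. If it succeeds, let $h_a=(h_{a-1})^{z_{i_a},j}$ for the least $j$ such that this hypothesis agrees with $h_{a-1}$ on $z_{i_1},\dots,z_{i_{a-1}}$.

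The hypothesis $h_{a-1}$ depends only on those earlier points and is within distance $\ell\delta\le\epsilon/2$ of $h$. By assumption, its core has probability greater than $\epsilon$. So each step succeeds with conditional probability at least $\epsilon/2$. If all steps succeed, $h_\ell$ differs from $h$ at every point indexed by $I$. The other points are independent of $h_\ell$, so $h_\ell$ agrees with $h$ on all of them with probability at least $1-n\ell\delta\ge1/2$.

Summing over $I$, the expected number of labelings of the sample by $\hypo$ is at least $\frac12(\epsilon/2)^\ell\binom n\ell$. For large $n$, this exceeds the bound $(n+1)^{\ell-1}$ of Sauer's lemma.
\end{proof}

For each $h\in\hypo_0$, apply Lemma~\ref{lem:core} with $\epsilon=2^{-j}$ to get a sequence $g_j$. By the Borel--Cantelli lemma, almost every $x$ satisfies $g_j(x)=h(x)$ and $x\notin\core(g_j)$ for all large $j$. Since $\hypo_0$ is countable, almost every $x_t$ has this property for all $h\in\hypo_0$. Fix such an $x_t$ at which both labels are attained, and fix $\epsilon\in(0,1)$.

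Choose $h\in\hypo_0$ with $h(x_t)=y_t$ and $L(h)<r_\infty+\epsilon/2$, and let $g=g_j$ for a large $j$. Then $L(g)<r_\infty+\epsilon$, and there is a $\delta>0$ such that
\begin{equation}\label{eq:gap}
f\in\hypo,\ f(x_t)\ne y_t\quad\Longrightarrow\quad\dist(f,g)\ge\delta .
\end{equation}
For a pointwise measurable VC class, empirical errors converge to true errors uniformly and almost surely, under any distribution of labeled examples \citep{vdv}. We use this three times.

\textbf{Tolerant victims.} Under $P$, uniform convergence gives $r/m\to r_\infty$ and $\opt/m\to\inf_hL(h)$. Now apply it with the labels given by $g$. For all large $m$, every $f$ in \eqref{eq:gap} disagrees with $g$ on at least $\delta m/2>k$ training points. So $g$ is $k$-forcing, and $\limsup R_k/m\le L(g)<r_\infty+\epsilon$. Since $R_k\ge r$, letting $\epsilon\to0$ along a sequence proves the first statement.

\textbf{Optimal victims.} Let $c(x)=\E[y\,g(x)\mid x]$, so that $L(g)-L^*=\E[(-c(x))_+]$. Independently flip each label with $y\ne g(x)$ and $c(x)<\epsilon$ with probability $(\epsilon-c(x))/(1-c(x))$. The fraction of flipped labels converges almost surely to
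\[
\tfrac12\E[(\epsilon-c(x))_+]\ \le\ \tfrac12\big(L(g)-L^*+\epsilon\big)\ \le\ \tfrac12(r_\infty-L^*)+\epsilon .
\]
The poisoned examples $(x,y')$ are i.i.d.\ with $\E[y'g(x)\mid x]=\max(c(x),\epsilon)$. Under their distribution, the error of every $f$ in \eqref{eq:gap} exceeds that of $g$ by at least $\epsilon\delta$. By uniform convergence, for all large $m$, every such $f$ makes at least $\epsilon\delta m/2>k$ more training errors than $g$. So the attack wins against all $k$-optimal victims.

The number $B_k$ does not depend on the attacker's coins, so $\limsup B_k/m\le(r_\infty-L^*)/2+\epsilon$ almost surely. Let $\epsilon\to0$. If $\inf_hL(h)=L^*$, then \eqref{eq:half} gives the matching lower bound. \qed

\end{document}
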